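# About the exact tradeoff between time headway, sensor accuracy and length of a unidirectional vehicle chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ acceleration-controlled vehicles behind a leader, with bounded input disturbances, range errors up to $\varepsilon$ and speed measurement errors up to $\delta$. Each vehicle may use any causal function of its own measurements and those of all vehicles ahead, with ideal communication and no actuator limits. Suppose that, behind a leader at constant speed, gaps may deviate by $2a\varepsilon$ and velocities by $2b\delta$ in the worst case. We prove that the longest feasible chain has $(a+b)^{a+b}/(a^ab^b)$ vehicles, up to a bounded factor, as $a,b\to\infty$ with fixed ratio. We then fix a time headway $h>0$ and require the spacing errors to stay bounded uniformly in $N$. The smallest achievable peak velocity deviation is

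$$\frac{2\varepsilon\delta\,\ln N}{\varepsilon\ln(1+h\delta/\varepsilon)+h\delta\ln(1+\varepsilon/(h\delta))}+O(\sqrt{\ln N}).$$

Time-headway control thus attains, to leading order, every point of the optimal tradeoff curve. Our controllers are nonlinear and depend on $N$ and on the error bounds. The one for the first result is explicit, while the second comes from a duality argument.

## 1 Introduction

A vehicle chain is string stable when its spacing errors admit a bound independent of its length. Identical linear controllers that track a constant distance to the predecessor do not have this property [3]. The usual remedy is a time-headway policy, in which the desired distance grows with absolute velocity [4].

Farnam and Sarlette [1] examined strong, $L_2$-based notions of string stability for this policy, with exact measurements. They left three connected issues open: the $(L_\infty,\ell_\infty)$ notion, which bounds peak errors; the accuracy needed on the absolute velocity; and a quantitative relation between headway, chain length and admissible perturbations.

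Bounding the time-headway spacing error alone does not settle these issues, since gaps and velocities can oscillate together while that error stays small. With range errors, the linear controllers of [1] let velocities deviate by at least order $\sqrt N$ (Section 2.3). A similar accumulation is reported for funnel controllers in [6]. The positive result of [5] relies on leader information and does not model these sensor errors. The general impossibility result of [2] excludes absolute velocity measurements.

The closest results concern *gradient clock synchronization*, where a drifting clock plays the role of our odometer. Fan and Lynch [7] showed that the offset between neighboring clocks must grow with the network diameter. Lenzen, Locher and Wattenhofer [8] established its logarithmic order, up to a constant factor; see [9] for recent work. Those networks exchange information in both directions.

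Here we solve the unidirectional problem, including its leading constants. Define

$$\mathcal H(a,b)=a\ln(1+b/a)+b\ln(1+a/b),\qquad \kappa(h)=\frac{2\varepsilon\delta}{\mathcal H(\varepsilon,h\delta)}.$$

The best achievable peak deviations $G$ of the gaps and $V$ of the velocities lie on the curve

$$\mathcal H\Big(\frac G{2\varepsilon},\frac V{2\delta}\Big)=\ln N+O(1), \tag{1}$$

for each fixed ratio $G/V$. The point $(G,V)=(h,1)\,\kappa(h)\ln N$ of this curve is attained, up to $O(\sqrt{\ln N})$, with bounded spacing errors for headway $h$. The lower bound covers all deterministic causal unidirectional controllers. The matching controllers use ideal forward communication and know $N,\varepsilon,\delta$.

Several ingredients have antecedents. Indistinguishable executions are the basis of [7, 8], and shortest-path duality was used for clock synchronization in [10]. Unbalanced interval splitting gives binomial tradeoffs in dynamic data structures [11], checkpointing [12] and rectangle covers of Young diagrams [13], and these suggested the form of (1). The main new steps are the extremal error field of Proposition 1 and the counting argument of Proposition 4.

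Section 2 gives the model and Section 3 the lower bound. Section 4 attains it with an explicit controller, and Section 5 does so under the string stability requirement. Section 6 contains an example.

## 2 Problem Setting

### 2.1 Model of vehicle chain and sensors

Let $x_i$ be the deviation of vehicle $i$ from a nominal motion with constant speed and spacing. All deviations start at zero, and

$$\ddot x_i=u_i+d_i,\qquad i=0,\dots,N,\qquad u_0=0 .$$

The velocity deviation, gap deviation and spacing error are

$$v_i=\dot x_i,\qquad g_i=x_{i-1}-x_i,\qquad e_i=g_i-hv_i .$$

Every vehicle measures $\hat v_i=v_i+w_i$. Every follower also measures $\hat g_i=g_i+n_i$ and the relative velocity $\dot g_i+n_i'$. A *scenario* is a choice of piecewise continuous signals with

$$|n_i|\le\varepsilon,\qquad |w_i|\le\delta,\qquad |n'_i|\le\varepsilon',\qquad |d_i|\le\bar d$$

at all times. The four bounds are fixed and positive, and $N\ge3$.

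Constants $C$, and those in $O(\cdot)$, may depend on these bounds, on $h$ and on a parameter $p\in(0,1)$. They never depend on $N$, the vehicle, the time or the scenario. We write $q=1-p$, $p_*=\min(p,q)$ and $H=\mathcal H(p,q)$.

### 2.2 Definition of string stability

For a given controller, let $G_N$ and $V_N$ be the suprema of $|g_i(t)|$ and $|v_i(t)|$ over all vehicles, times and scenarios with $d_0=0$. Let $E_N$ be the supremum of $|e_i(t)|$, with leader disturbances included.

**Definition ($(L_\infty,\ell_\infty)$ string stability):** *A family of controllers, one for each $N$, is string stable with headway $h$ if $\sup_N E_N<\infty$.*

This is the bounded-error notion of [2, Def. 4], in continuous time and with sensor errors among the inputs.

### 2.3 Considered control situations

A *unidirectional controller* determines $u_i(t)$ from the measurements of vehicles $0,\dots,i$ up to time $t$. It is deterministic, but may be nonlinear, time-varying, different for each vehicle and dependent on $N$. We assume that each front part of the chain has a unique solution on every interval $[0,t]$.

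The controllers $u_i=K(s)(\hat g_i-h\hat v_i)$ of [1] give a point of comparison. With range errors only,

$$v_N=\sum_{k=1}^N sT(s)^k\,n_{N+1-k},\qquad T=\frac{K}{s^2+(1+hs)K}.$$

Near $\omega=0$ we have $|T(j\omega)|\ge1-O(\omega^2)$. Taking $\omega$ of order $k^{-1/2}$ shows that the $k$th term has peak gain at least of order $k^{-1/2}$. The errors can be chosen independently, so $V_N$ is at least of order $\sqrt N$.

We will use the odometer reading $o_i$, its drift $W_i$, and the discrepancy $D_i$ between the two kinds of sensors:

$$W_i=\int_0^t w_i,\qquad o_i=\int_0^t\hat v_i=x_i+W_i,\qquad D_i=\hat g_i-o_{i-1}+o_i=n_i+W_i-W_{i-1}. \tag{2}$$

Vehicle $i$ can compute $D_1,\dots,D_i$, and these signals do not depend on the control.

## 3 Impossibility of a better tradeoff with any unidirectional controller

We look for sensor errors that make $D_i$ large while hiding its cause. Put $A=\ln(1/q)$ and $B=\ln(1/p)$. Let $\xi$ be a continuous vehicle index and $y=\delta t/\varepsilon$ a rescaled time. Define

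$$\rho=A(N-\xi)-By,\qquad M(\xi)=\tfrac A4\max\{0,\min(\xi,N-\xi)\},\qquad c=\frac{\min(A,B)}{2(A+B)} .$$

On the half-plane $\rho>0$, set $\chi=1-(\rho/M)^c$ where $\rho<M$, and $\chi=0$ elsewhere. This function is locally Lipschitz.

For $m\in\{0,\dots,N\}$, let $y_m=A(N-m)/B$ and use the coordinates $X=m-\xi$, $Y=y_m-y$. Then $\rho=AX+BY$. The quadrant $X,Y>0$ represents the information available to vehicle $m$ at rescaled time $y_m$.

**Proposition 1:** *For each $m$ there are functions $P,Q$ on this quadrant, with values in $[-1,1]$, which vanish for $\rho\ge\frac A3\min(m,N-m)$ and satisfy, in the sense of distributions,*

$$\partial_XP+\partial_YQ=2\chi/\rho .$$

*Proof:* Put $\sigma=AX/\rho\in(0,1)$ and

$$P_0=\min\{1,\,-1-\tfrac2A\ln(1-\sigma)\},\qquad Q_0=\min\{1,\,-1-\tfrac2B\ln\sigma\}.$$

These are locally Lipschitz, with values in $[-1,1]$. We have $P_0=1$ for $\sigma\ge p$ and $Q_0=1$ for $\sigma\le p$. Since $\partial_X\sigma=A(1-\sigma)/\rho$ and $\partial_Y\sigma=-B\sigma/\rho$, in both regions

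$$\partial_XP_0+\partial_YQ_0=2/\rho .$$

It remains to cut this field off. On a segment $\{\rho=\text{const}\}$ of the quadrant, $M$ varies by at most $\rho/4$. If $\chi>0$ somewhere on the segment, then $M>3\rho/4$ on its closure. Hence $\rho<\frac43M(m)$, and $1-\chi$ varies on the segment by a factor of at most $4/3$.

Let $\omega=P_0\partial_X\chi+Q_0\partial_Y\chi$. Differentiation gives $|\omega|\le\frac54c(A+B)(1-\chi)/\rho$ almost everywhere. Integrating at fixed $\rho$, define $\tau=-\rho\int_0^\sigma\omega\,d\sigma'$. Then

$$|\tau|\le 2c(A+B)(1-\chi)=\min(A,B)\,(1-\chi).$$

The functions $P=\chi P_0+\tau/A$ and $Q=\chi Q_0-\tau/B$ therefore have the required bounds and support. Since $A^{-1}\partial_X-B^{-1}\partial_Y=\rho^{-1}\partial_\sigma$, the terms in $\tau$ cancel $\omega$ in the divergence. $\square$

**Theorem 1:** *For each $p\in(0,1)$ there is a constant $C$ such that every unidirectional controller satisfies*

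$$\frac{G_N}{2\varepsilon}\ln\frac1p+\frac{V_N}{2\delta}\ln\frac1q\ \ge\ \ln N-C .$$

*Proof:* Fix a smooth probability density $\varphi$ supported in $(1,2)^2$ and a constant $L>A/B$. Define

$$\bar P(X,Y)=\iint P(X+LX',Y+LY')\,\varphi(X',Y')\,dX'dY',$$

and likewise $\bar Q$ and $\bar\psi$, where $\psi=2\chi/\rho$. For $X,Y>-L$, the functions $\bar P,\bar Q$ are smooth and bounded by $1$. Their first derivatives are $O(1/L)$ and their divergence is $\bar\psi$. As a function of $(\xi,y)$, $\bar\psi$ does not depend on $m$.

Let $\lambda=A\varepsilon/(B\delta)$ and $t_m=\lambda(N-m)$. We define *scenario $m$*, for $i\le m$ and $t\le t_m+\lambda$, by

$$w_i=-\delta\bar P(m-i,Y),\qquad n_i=-\varepsilon\int_0^1\bar Q(m-i+\theta,Y)\,d\theta,\qquad d_i=-\dot w_i,\qquad n_i'=\dot n_i,$$

where $Y=y_m-\delta t/\varepsilon$. Elsewhere these signals are zero. A sufficiently large $L$, independent of $N$, ensures $|d_i|\le\bar d$ and $|n_i'|\le\varepsilon'$. The support property gives $w_0=d_0=0$ and $w_i(0)=n_i(0)=0$. By (2), on the stated range,

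$$\dot D_i(t)=\delta\int_0^1\bar\psi\big|_{\xi=i-\theta,\ y=\delta t/\varepsilon}\,d\theta,\qquad D_i(0)=0. \tag{3}$$

This does not depend on $m$.

On the same range, $\ddot o_i=u_i$ with zero initial conditions. The three measurements are $\dot o_i$, the signal $o_{i-1}-o_i+D_i$, and the derivative of the latter. In the variables $o_i$, scenarios $m-1$ and $m$ thus give the same closed loop for $i\le m-1$ and $t\le t_{m-1}$. By uniqueness, they give the same odometer readings there.

Let $O_m$ be the value of $o_m(t_m)$ in scenario $m$, so that $O_0=O_N=0$. In scenario $m\ge1$,

$$\hat g_m(t_m)+\int_{t_m}^{t_{m-1}}\hat v_{m-1}\,dt=O_{m-1}-O_m+D_m(t_m).$$

Summing over $m$ yields

$$N\big(G_N+\varepsilon+\lambda(V_N+\delta)\big)\ \ge\ \sum_{m=1}^N D_m(t_m). \tag{4}$$

By (3), $D_m(t_m)$ is an average of integrals $\frac{2\varepsilon}B\int_{\rho_0}^\infty\chi\,d\rho/\rho$. Each is taken at a fixed $\xi$ with $|\xi-m|\le2L+1$, and has $\rho_0\le(A+B)(2L+1)$. The integral is nonnegative, and is at least $\ln(M(\xi)/\rho_0)-1/c$ when $M(\xi)>\rho_0$. Hence

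$$D_m(t_m)\ge\frac{2\varepsilon}B\ln\big(1+\min(m,N-m)\big)-C .$$

The right side of (4) is therefore at least $\frac{2\varepsilon}BN\ln N-CN$. Multiplying by $B/(2\varepsilon N)$ gives the claim. $\square$

**Corollary 1:** *Every unidirectional controller satisfies $V_N\ge\kappa(h)\ln N-C(1+E_N)$.*

*Proof:* Use $G_N\le hV_N+E_N$ in Theorem 1, with $p=h\delta/(\varepsilon+h\delta)$. $\square$

The $(L_2,\ell_2)$ obstruction found in [1] comes from a disturbance on the leader. The present one persists with an undisturbed leader.

## 4 Attaining the tradeoff with rate-limited filters

### 4.1 Reduction to odometer corrections

Let $\Lambda=1/(1+hs)$, with all filters starting at rest. Its impulse response is a probability density, so it does not increase peak values. Put $x_i^*=\Lambda^io_0$.

Suppose that vehicle $i$ computes a Lipschitz correction $r_i(t)$ causally from $D_1,\dots,D_i$, and let $r_0=0$. We apply the PD law

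$$u_i=\ddot x_i^*+\frac2h(\dot x_i^*-\hat v_i)+\frac1{h^2}(x_i^*+r_i-o_i). \tag{5}$$

Here $\ddot x_i^*=s\Lambda^i\hat v_0$ is the output of a proper filter.

**Proposition 2:** *With $z_i=r_i-W_i$, the law (5) gives, for $i\ge1$,*

$$\begin{aligned}v_i&=\Lambda^iv_0+\Lambda^2\dot z_i+O(1),\\ g_i&=h\Lambda^iv_0+\Lambda^2(z_{i-1}-z_i)+O(1),\\ e_i&=\Lambda^2(z_{i-1}-z_i-h\dot z_i)+O(1).\end{aligned}$$

*Proof:* Substitution gives $x_i=x_i^*+\Lambda^2z_i+\Lambda^2(h^2d_i-2hw_i)$. The last term and its derivative are $O(1)$. For the leader, $x_0=x_0^*+z_0=x_0^*+\Lambda^2z_0+O(1)$, because $|\dot z_0|\le\delta$. Finally, $x^*_{i-1}-x^*_i=h\dot x_i^*=h\Lambda^i(v_0+w_0)$. $\square$

### 4.2 A random family of windows

Draw a length $\ell$ with probability density

$$\frac{\nu(\ell)}{H\ell},\qquad \nu=p\,\mathbf 1_{(pN,N]}+q\,\mathbf 1_{(qN,N]} .$$

Tile the real line by intervals of length $\ell$, with a uniform random shift, and call these intervals *roots*. Split each interval $J$ into a left part $J^-$ of length $p|J|$ and a right part $J^+$ of length $q|J|$, and repeat indefinitely. All the resulting intervals, including the roots, are called *windows*. Almost surely no endpoint is an integer.

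Describe an interval by its left endpoint $\alpha$ and its length $\ell$. The *intensity* of a random family assigns to each set of intervals the expected number of members in that set.

**Proposition 3:** *The windows have intensity $\mu=d\alpha\,d\ell/(H\ell^2)$ on $0<\ell\le N$. The left parts have intensity at most $p\mu$, and the right parts at most $q\mu$.*

*Proof:* The roots have intensity $\nu\mu$. If a family has intensity $\beta(\ell)\mu$, a change of variables shows that its left and right parts have intensities $p\beta(\ell/p)\mu$ and $q\beta(\ell/q)\mu$. The density of all windows therefore solves

$$\beta(\ell)=\nu(\ell)+p\beta(\ell/p)+q\beta(\ell/q),\qquad \beta=0\ \text{ on }(N,\infty).$$

Induction towards smaller lengths gives $\beta=1$ on $(0,N]$. $\square$

### 4.3 The controller

For a block of consecutive followers $I=\{j+1,\dots,k\}$, run the filter

$$\dot m_I=2\delta\,\operatorname{sat}\Big(\frac1\varepsilon\Big(\sum_{l\in I}D_l-m_I\Big)\Big),\qquad m_I(0)=0,$$

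where $\operatorname{sat}$ clips to $[-1,1]$. Let $\Pi_i$ consist of $\{i\}$ and of the nonempty intersections of $\{1,\dots,N\}$ with

- the roots lying entirely to the left of $i$;
- the left parts $J^-$ of the windows with $i\in J^+$.

Any $j<i$ either lies in an earlier root or is separated from $i$ by a unique split. Thus $\Pi_i$ is a partition of $\{1,\dots,i\}$. Set $\Pi_0=\emptyset$ and

$$r_i=\sum_I\Pr(I\in\Pi_i)\,m_I . \tag{6}$$

The weights are fixed numbers, so the controller is deterministic.

**Theorem 2:** *For each $p\in(0,1)$, the unidirectional controller (5), (6) achieves*

$$G_N\le\frac{2\varepsilon p}{H}\ln N+C,\qquad V_N\le\frac{2\delta q}{H}\ln N+C .$$

*Proof:* Let $\Delta_I=m_I-(W_k-W_j)$. If $\Delta_I\ge(|I|+1)\varepsilon$, then (2) gives $\dot m_I=-2\delta$, and hence $\dot\Delta_I\le0$. The same argument applies to $-\Delta_I$, so $|\Delta_I|\le(|I|+1)\varepsilon$ at all times.

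The drifts telescope over a partition, so $z_i=-W_0+\mathbb E\sum_{I\in\Pi_i}\Delta_I$. Using also $z_i=r_i-W_i$ and $|\dot m_I|\le2\delta$, we obtain

$$|\dot z_i|\le\delta+2\delta\,\mathbb E|\Pi_i|,\qquad |z_{i-1}-z_i|\le\varepsilon\,\mathbb E\sum_{I\in\Pi_{i-1}\triangle\Pi_i}(|I|+1).$$

The singletons and roots contribute $O(1)$ to both expectations. Indeed, roots have length $\ell\ge p_*N$, and the expected number ending in $(i-1,i)$, given $\ell$, is $1/\ell$.

Every other block comes from a window containing two integers, hence of length greater than $1$. For a given length, $i\in J^+$ holds for a set of left endpoints of measure $q\ell$. Exactly one of $i-1,i$ lies in $J^+$ for a set of measure at most $2$. By Proposition 3, the remaining contributions are respectively at most

$$\int_1^N\frac{q\ell}{H\ell^2}\,d\ell=\frac qH\ln N,\qquad \int_1^N\frac{2(p\ell+2)}{H\ell^2}\,d\ell=\frac{2p}H\ln N+O(1).$$

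Proposition 2, with $v_0=0$, concludes the proof. $\square$

**Corollary 2:** *Let $N^*$ be the largest $N$ for which some unidirectional controller has $G_N\le2a\varepsilon$ and $V_N\le2b\delta$. As $a,b\to\infty$ with fixed ratio,*

$$\ln N^*=\mathcal H(a,b)+O(1).$$

*Proof:* Take $p=a/(a+b)$ in Theorems 1 and 2, and note that $(a+b)H=\mathcal H(a,b)$. $\square$

## 5 Satisfying $(L_\infty,\ell_\infty)$ string stability at the optimal cost

Theorem 2 bounds $e_i$ only by $O(\ln N)$. We now bound it by a constant, without changing the leading terms of $G_N$ and $V_N$.

### 5.1 A sampled problem

Put $\eta=h\delta$. An array $f$ on $\{1,\dots,i\}\times\{1,\dots,k\}$ is *admissible* if

$$f(j,l)=n(j,l)-n(j,l-1)+w(j,l)-w(j-1,l)$$

for some arrays with $|n|\le\varepsilon$ and $|w|\le\eta$. A *column* has a fixed vehicle index $j$, and a *row* has a fixed time index $l$. If a set $S$ meets each row and each column in an interval, telescoping gives

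$$\Big|\sum_Sf\Big|\le2\varepsilon\operatorname{col}(S)+2\eta\operatorname{row}(S), \tag{7}$$

where $\operatorname{col}$ and $\operatorname{row}$ count the columns and rows that $S$ meets.

A *state* is a triple $(i,k,f)$ with $0\le i\le N$, $k\ge0$ and $f$ admissible. It is a *ground state* if $ik=0$. We also write $f$ for its restrictions.

**Proposition 4:** *There are a number $\Gamma=h\kappa(h)\ln N+O(1)$ and a real function $\Phi$ on the states, zero on ground states, such that for $i,k\ge1$*

$$|\Phi(i,k,f)-\Phi(i,k-1,f)|\le\Gamma,$$

$$\Big|\Phi(i,k,f)-\Phi(i-1,k-1,f)-\sum_{l=1}^kf(i,l)\Big|\le2\varepsilon+4\eta .$$

*Proof:* Take $p=\varepsilon/(\varepsilon+\eta)$, so that $\eta p=\varepsilon q$ and $2\eta p/H=h\kappa(h)$. Set

$$\Gamma=\frac{2\eta p}H\ln\frac N{p_*}+2\varepsilon+4\eta+\frac{2\varepsilon}{p_*}.$$

*Step 1: reduction to walks.* For $i,k\ge1$ we allow the following moves between states.

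- An *up* move from $(i,k-1,f)$ to $(i,k,f)$, or the reverse *down* move. Each costs $\Gamma$ and gains nothing.
- A *forward* move from $(i-1,k-1,f)$ to $(i,k,f)$, or the reverse *back* move. Each costs $2\varepsilon+4\eta$. Their gains are $\sum_lf(i,l)$ and $-\sum_lf(i,l)$ respectively.

An up or forward move may extend the current array in any admissible way.

We claim that gain never exceeds cost on a finite walk between ground states. Granting this, let $\Phi$ be the supremum of gain minus cost over all walks from a ground state to the given state. It is zero on ground states. It is finite elsewhere, because every state can be joined to a ground state. Appending one move, in either direction, gives the two inequalities.

*Step 2: expressing the gain.* Fix a walk between ground states and number its moves. Let $n_u,n_d,n_f,n_b$ count the four types of moves.

The columns form a stack, and so do the rows. A column or row that is removed and later added again is regarded as a new one. Write $\operatorname{in}(\cdot)$ and $\operatorname{out}(\cdot)$ for the moves that add and remove it, with values $-\infty$ and $+\infty$ for those present at the start and at the end. The interval between these moves is its *life*. Higher members of a stack enter later and leave earlier.

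A *cell* is a pair $(K,R)$ of a column and a row that are present together in some state. Its entry $f(K,R)$ stays fixed while both are present. This entry is gained if $\operatorname{in}K\ge\operatorname{in}R$, and lost if $\operatorname{out}K\le\operatorname{out}R$. The cells that are lost but not gained form the set $\mathcal S$ defined by

$$\operatorname{in}K<\operatorname{in}R<\operatorname{out}K\le\operatorname{out}R. \tag{8}$$

The cells that are gained but not lost form the corresponding set for the reversed walk. It is therefore enough to prove

$$\Big|\sum_{\mathcal S}f\Big|\le\Gamma n_u+4\eta n_f+2\varepsilon n_b , \tag{9}$$

since adding (9) for the walk and for its reversal gives exactly the cost.

*Step 3: grouping the cells.* The *clock* of a move is the number of up moves up to and including it. We say that a move lies in an interval if its clock does. Place the random windows of Section 4.2 on the clock axis. The cells of $\mathcal S$ fall into three classes.

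(a) *The moves $\operatorname{in}R$ and $\operatorname{out}K$ have the same clock.* No up move occurs between them, so $k-i$ does not increase. Just before $\operatorname{out}K$, the row $R$ is still present, so $i$ is at least its value just after $\operatorname{in}R$. Hence $K$ was the top column just after $\operatorname{in}R$. By (8), that move was not a forward move. It was thus an up move, and it determines the cell. This class contributes at most $(2\varepsilon+2\eta)n_u$.

(b) *The two moves lie in different roots.* Group these cells by the root containing $\operatorname{in}R$. The *cut* of the group is the right endpoint of that root.

(c) *There is a unique window $J$ with $\operatorname{in}R$ in $J^-$ and $\operatorname{out}K$ in $J^+$.* These cells form a group $S_J$, whose cut is the splitting point of $J$.

All cells of a group are present in one state, namely the state after the last move whose clock is below the cut. In that state, each inequality defining the group is monotone along a row and along a column. Thus (7) applies to every group.

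In class (b), a row occurs in at most one group, and a group has at most $N$ columns. The expected number of root endpoints in $(0,n_u)$ is at most $n_u/(p_*N)$. The expected contribution of this class is therefore at most

$$2\eta(n_u+n_f)+2\varepsilon n_u/p_* .$$

*Step 4: counting in class (c).* To each up move $\tau$ we attach a sequence, starting with the row that $\tau$ adds. A row is followed by the column removed in the same move. A column is followed by the row added in the same move. The sequence continues as long as this partner exists and has a strictly larger life.

Let $I$ be an interval containing $\tau$, and consider the first member of the sequence whose life does not lie in $I$. If it exists, call $\tau$ *of row type* or *of column type for $I$*, according to what that member is. The two types are exclusive, and they depend only on the walk, on $\tau$ and on $I$.

We need the following descent. Suppose that a row $R$ and a column $K'$ enter together, and that $K'$ leaves first. The row $R'$ removed with $K'$ lies above $R$, so it entered strictly after $K'$. Either $R'$ entered by an up move, or it entered with a column above $K'$. In the second case that column leaves before $R'$, and we can repeat the argument. The lives shrink strictly, so the descent ends at an up move. Read backwards, it is the beginning of the sequence attached to that move.

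Call a row or column *local to $J$* if it enters in $J^-$ and leaves in $J^+$. Each row or column is local to at most one window.

Consider a row $R$ of $S_J$, with $(K,R)\in S_J$. If $R$ entered by an up move, that move is of row type for $J^-$. Otherwise $R$ entered with a column $K'$ above $K$, so $\operatorname{out}K'<\operatorname{out}K\le\operatorname{out}R$. Then either $K'$ is local to $J$, or its life lies in $J^-$. In the latter case the descent gives an up move in $J^-$ whose sequence first leaves $J^-$ with $R$. Distinct rows give distinct columns $K'$ or distinct up moves. Hence

$$\operatorname{row}(S_J)\le\#\{\tau\text{ of row type for }J^-\}+\#\{\text{columns local to }J\}.$$

Next consider a column $K$ of $S_J$, with $(K,R)\in S_J$. It is removed by a back move, together with a row $R'$ such that $\operatorname{in}R'\ge\operatorname{in}R>\operatorname{in}K$. Either $R'$ is local to $J$, or its life lies in $J^+$. In the latter case, the descent from $R'$ gives an up move in $J^+$ whose sequence first leaves $J^+$ with $K$. Hence

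$$\operatorname{col}(S_J)\le\#\{\tau\text{ of column type for }J^+\}+\#\{\text{rows local to }J\text{ removed by a back move}\}.$$

Summed over all windows, the local terms contribute at most $2\eta n_f+2\varepsilon n_b$ in (7).

*Step 5: averaging.* A window with $S_J\neq\emptyset$ has length greater than $1$, so its parts have lengths in $[p_*,N]$. Fix an up move $\tau$. Let $\mathcal R$ and $\mathcal K$ be the disjoint sets of intervals, with lengths in $[p_*,N]$, for which $\tau$ is of row type and of column type. All these intervals contain the clock of $\tau$. By Proposition 3 and $\eta p=\varepsilon q$, the expected contribution of $\tau$ is at most

$$2\eta p\,\mu(\mathcal R)+2\varepsilon q\,\mu(\mathcal K)\le2\eta p\int_{p_*}^N\frac{d\ell}{H\ell}=\frac{2\eta p}H\ln\frac N{p_*}.$$

The left side of (9) does not depend on the windows. Adding the expected contributions of the three classes proves (9). $\square$

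### 5.2 The time-headway controller

**Theorem 3:** *For every $h>0$ and $N\ge3$ there is a unidirectional controller such that, in every scenario, for all followers and all times,*

$$|e_i|\le C,\qquad |v_i-\Lambda^iv_0|\le\kappa(h)\ln N+C\sqrt{\ln N}.$$

*This family is $(L_\infty,\ell_\infty)$ string stable. By Corollary 1, no string stable family of unidirectional controllers achieves a smaller coefficient of $\ln N$.*

The signal $\Lambda^iv_0$ is the velocity of vehicle $i$ in an ideal time-headway chain. It stays within the range of the leader's past velocities.

*Proof:* By (2), the array $f(i,k)=D_i(kh)-D_i((k-1)h)$ is admissible. Vehicle $i$ knows the state $(i,k,f)$ at time $kh$. Let $\phi_i$ be the piecewise linear function with $\phi_i((k+1)h)=\Phi(i,k,f)$, equal to zero for $t\le h$. It is causal, and $\phi_0=0$.

Extend all signals by zero to negative times, and put $y_i=\phi_i-W_i$. We have

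$$\sum_{l\le k}f(i,l)=W_i(kh)-W_{i-1}(kh)+O(1),$$

and the drifts are $\delta$-Lipschitz. Proposition 4 and linear interpolation therefore give

$$|\dot y_i|\le\Gamma/h+\delta,\qquad |y_i(t+h)-y_{i-1}(t)|\le C. \tag{10}$$

To turn the delay in (10) into a time headway, we smooth $\phi_i$ and treat the high frequencies separately. Let

$$F=\frac1{1+(h\ln N)s},\qquad \theta=1-\frac1{\ln N}.$$

We use (5) with

$$r_i=F\phi_i+\gamma_i,\qquad \gamma_i=\Lambda\big(\theta\gamma_{i-1}+(1-F)D_i\big),\qquad \gamma_0=0 .$$

Then $z_i=Fy_i+\zeta_i$, where $\zeta_i=\gamma_i-Z_i$ and $Z_i=(1-F)W_i$.

The first derivative of $Fy_i$ is bounded by $\Gamma/h+\delta$. Its second derivative is bounded by $2(\Gamma/h+\delta)/(h\ln N)=O(1)$. Taylor's formula and (10) thus give

$$Fy_{i-1}-(1+hs)Fy_i=O(1). \tag{11}$$

For the other part, $|Z_i|\le\delta h\ln N$ and $|\dot Z_i|\le2\delta$. Substituting (2) gives

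$$(1+hs)\zeta_i=\theta\zeta_{i-1}+\beta_i,\qquad \beta_i=(1-F)n_i-(1-\theta)Z_{i-1}-h\dot Z_i=O(1).$$

Consequently,

$$\zeta_i=-\theta^i\Lambda^iZ_0+\sum_{k=1}^i\theta^{k-1}\Lambda^k\beta_{i+1-k}=O(\ln N),$$

and

$$\zeta_{i-1}-(1+hs)\zeta_i=(1-\theta)\zeta_{i-1}-\beta_i=O(1). \tag{12}$$

By Proposition 2, the estimates (11) and (12) give $e_i=O(1)$.

The impulse response of $\Lambda^k$ is a unimodal Erlang density, whose maximum is $O(k^{-1/2})$ by Stirling's formula. The peak gain of $s\Lambda^k$ is the total variation of this density, which is twice its maximum. Therefore

$$|\dot\zeta_i|\le2\delta+C\sum_{k\ge1}\theta^{k-1}k^{-1/2}=O(\sqrt{\ln N}).$$

It follows that $|\dot z_i|\le\Gamma/h+O(\sqrt{\ln N})$, and Proposition 2 gives the velocity bound. $\square$

Since $\mathcal H$ is symmetric and homogeneous of degree one,

$$\mathcal H\Big(\frac{h\kappa(h)}{2\varepsilon},\frac{\kappa(h)}{2\delta}\Big)=1 .$$

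As $h$ ranges over $(0,\infty)$, Theorem 3 thus covers the whole curve (1) to leading order.

## 6 Example

Take $\varepsilon=0.1$ m and $\delta=0.1$ m/s. The table gives the increase of the leading terms of the optimal deviations each time the chain length doubles.

| Headway $h$ (s) | Velocity, $\kappa(h)\ln2$ (m/s) | Gap, $h\kappa(h)\ln2$ (m) |
|---|---|---|
| 0.25 | 0.222 | 0.055 |
| 0.5 | 0.145 | 0.073 |
| 1 | 0.100 | 0.100 |
| 2 | 0.073 | 0.145 |

For $h=\varepsilon/\delta$, the optimal deviations are asymptotic to $\varepsilon\log_2N$ and $\delta\log_2N$. Each doubling then costs one range error and one speed error. We have not optimized the remainder terms, which can dominate for short chains.

## 7 Conclusion

For unidirectional chains with bounded sensor errors, the optimal tradeoff between gap deviations, velocity deviations and length is given by (1). Its leading term depends only on the accuracy of the range and speed sensors. The bounds on input disturbances and on relative velocity errors affect only the remainder, provided they are positive. Requiring $(L_\infty,\ell_\infty)$ string stability with a time headway costs nothing to leading order, and the headway selects the point of the tradeoff.

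The lower bound remains valid when communication or actuation is restricted, whereas our matching controllers assume no such restrictions. Theorem 3 also defines its controller through a supremum over walks. An efficient implementation, and the true order of its remainder term, remain open.
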